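# Fidelio: Invariant Commitment Alignment Over Information Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

The parties to a commitment are *aligned* when they draw compatible conclusions about it from their separate observations. Tosca synthesizes information protocols in which, under an assumption on message timing, every history can be extended to an aligned one. We contribute Fidelio, a synthesis in which senders timestamp messages and each party keeps two stores of evidence. Our main result is that *every* history the synthesized protocol permits is aligned, whatever the delays and clocks, and even if agents withhold notifications. If senders are truthful, all inferences are correct. If agents are also prompt, both parties infer each lifecycle event within three message delays after the senders' clocks pass its time. The factor three is optimal among correct, always aligned methods that stop messaging when the interaction stops. We also characterize the finite enactments for which one local model per party would suffice. For a single key binding, recognizing them is PSPACE-complete.

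## 1 Introduction

A commitment records what one agent, the creditor, may expect of another, the debtor [Singh, 1999]. In a decentralized system, each agent works out the state of a commitment from the messages it has seen. A customer may therefore conclude that a merchant owes it a shipment while the merchant concludes nothing of the kind. *Alignment* [Chopra and Singh, 2009; 2015b] is the requirement that excludes such disagreements.

Tosca [King et al., 2017] addresses alignment by protocol synthesis. It takes a protocol in BSPL [Singh, 2011] and commitments in Cupid [Chopra and Singh, 2015a], and adds forwarding messages. Its main theorem (Theorem 2 there) says that every history of the resulting protocol has an aligned extension.

That guarantee has two limits. First, it assumes that a message reaches the counterparty at a time that leads to the same inferences. Any positive delay can break this assumption near a deadline, and the disagreement is then permanent. Second, it says only that alignment can be restored. An agent about to act on a commitment cannot tell whether it is aligned now, and restoration may depend on a third party.

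Fidelio keeps both input languages and leaves the input protocol unchanged. It changes how evidence is recorded: a message has one timestamp, assigned by its sender, and a party distinguishes the evidence it holds from the evidence its counterparty has confirmed. Fidelio goes beyond Tosca in three ways.

One, it removes the timing assumption. From any history, the two parties alone can reach identical models in one exchange of messages (Theorem 2).

Two, it makes alignment an invariant (Theorem 3). This holds for all Cupid commitments, including those with deadlines, exceptions, and nesting, and it requires only that agents respect the BSPL protocol. No inference is ever withdrawn. With truthful and prompt agents and reliable delivery, the parties infer exactly the lifecycle events that occur, with a lag of at most three message delays.

Three, it comes with lower bounds. Among correct and always aligned methods, the worst-case lag is two message delays if endless messaging is allowed and three otherwise, up to two clock ticks (Theorems 3 and 4). Keeping one model per party, as Tosca does, cannot in general give both the invariant and complete inference. For finite enactments, we determine exactly when it can (Theorem 5).

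## 2 Background

### 2.1 BSPL

A BSPL protocol lists message schemas. A parameter adorned `in` must be known to the sender before emission, and one adorned `out` is bound by the emission. Key parameters identify enactments. Our running example is that of King et al.

```
Merchant -> Customer: quote[out oID key, out item, out price]
Customer -> Merchant: pay[in oID key, out pID]
Merchant -> Shipper:  requestShip[in oID key, out rID]
Shipper  -> Customer: ship[in oID key, out sID]
```

### 2.2 Cupid

Cupid specifies a commitment by three conditions on timestamped messages.

```
commitment Purchase Merchant to Customer
  create    quote
  detach    pay[, quote + 10]
  discharge ship[, pay + 5]
```

A quote *creates* an instance of Purchase. Timely payment *detaches* it, and otherwise it *expires*. After detachment, timely shipment *discharges* it, and otherwise it is *violated*. These are the five *lifecycle events*.

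### 2.3 Leading and Following

Alignment is asymmetric. Whenever the creditor infers creation, detachment, or violation, the debtor must too. Whenever the debtor infers discharge or expiry, the creditor must too. We say that the debtor *leads* the first three events and the creditor leads the other two. The party that does not lead an event *follows* it.

## 3 Technical Motivation

### 3.1 Commitments With Deadlines

In Tosca, each role stamps a message with the time at which it learned of it. Under that convention, no amount of forwarding can replace the timing assumption.

Give Purchase any payment window $w\ge 2$. Let clocks be perfect and let every message take one time unit. The quote is sent at $0$ and received at $1$. The payment is sent at $w-1$ and received at $w$. The customer infers detachment, since $w-1<1+w$. The merchant does not, since $w\not<0+w$. No later message changes when these two messages became known, so no extension is aligned, however large $w$ is. We therefore use the sender's stamp everywhere.

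### 3.2 Commitments Requiring Evidence of Absence

Suppose the quote is stamped $0$, the payment is stamped $3$, and nothing is shipped. Purchase is violated at time $8$. Forwarding cannot establish this, because notice of a shipment might still be in transit.

Fidelio lets each sender *report* how many relevant messages it has stamped up to a given time. Here the merchant, customer, and shipper report one, one, and zero messages up to time $8$. Anyone holding these reports and the two stamped messages has the complete picture. The shipper knows that time $8$ matters because the customer *alerts* it to the stamp $3$.

### 3.3 Mutual Commitments

Suppose one message creates both a commitment from $x$ to $y$ and a commitment from $y$ to $x$. A model yields either both creations or neither. If each party uses one model, alignment thus requires that $x$ infer the creations exactly when $y$ does, and neither party can go first. This is the familiar obstacle to simultaneous action [Halpern and Moses, 1990].

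Fidelio gives each party two stores. A party infers the events it leads from evidence it holds. It infers the events it follows from evidence that the counterparty has *echoed* to it.

### 3.4 Summary

Sender stamps make deadlines unambiguous, reports make absence provable, and alerts keep the number of reports finite. Echoes put the parties' inferences in the order that alignment requires.

## 4 Synthesizing Protocols

### 4.1 Protocols

We use the semantics of Singh [2012]. A role may emit a message if, for the message's key binding, it has observed each `in` parameter with the value the message gives it, and has observed no `out` (or `nil`) parameter. An `out` key takes a fresh value. A message may be received at any time after its emission. A *history vector* lists each role's emissions and receptions, and is *viable* if it results from a sequence of such steps.

A protocol is *safe* if no viable history vector binds a parameter to two values for one key binding. It is *live* if every enactment can be extended to bind all public parameters. We allow private parameters to serve as keys. The messages of the input protocol $P$ are called *base messages*.

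**Definition 1.** A *run* is a sequence of steps, each taken by one role, at nondecreasing real times, with finitely many steps in any bounded interval. Each role has a *clock*, which is a nondecreasing, right-continuous, unbounded function from real time to $\mathbb N$. A run is *fair* if every emitted message is received.

The *stamp* of a base message is its sender's clock reading when it is first emitted. The *database* $G$ of a run is the set of its stamped base messages.

Clocks of different roles need not be related. For a set $M$ of stamped messages, $M_{\le t}$ consists of those with stamp at most $t$. Each $G_{\le t}$ is finite.

### 4.2 Commitments

A commitment is $C=c(x,y,\mathit{Cre},\mathit{Det},\mathit{Dis})$, with debtor $x$ and creditor $y\neq x$. Cupid maps a formula $E$ and a finite set $M$ of stamped messages to a set $[\![E]\!]_M$ of timestamped tuples, correlating tuples by their keys.

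- A schema name yields the messages of that schema.
- $F[l,r]$ keeps the tuples of $F$ with timestamp in $[l,r)$. A bound is an integer, $\infty$, or an event plus an integer. Omitted bounds are $0$ and $\infty$.
- $X\sqcap Y$ requires both operands and takes the later timestamp. $X\sqcup Y$ requires at least one and takes the earlier.
- $X\ominus Y$ requires $X$ and the absence of $Y$. In particular, $X\ominus m[,r]$ holds when $X$ does and no correlated $m$ is stamped below $r$. Its timestamp is the later of $X$'s and $r$.

The lifecycle events, which may be nested in other formulae, are

$$
\begin{aligned}
\mathit{created}&=\mathit{Cre}, &\mathit{detached}&=\mathit{Cre}\sqcap\mathit{Det},\\
\mathit{expired}&=\mathit{Cre}\ominus\mathit{Det}, &\mathit{violated}&=(\mathit{Cre}\sqcap\mathit{Det})\ominus\mathit{Dis},\\
\mathit{discharged}&=(\mathit{Cre}\sqcap\mathit{Dis})\sqcup(\mathit{Det}\sqcap\mathit{Dis}).
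\end{aligned}
$$

Let $B(E)$ be the set of schemas named in $E$, and $S(E)$ the set of their senders. Our constructions use only two facts about Cupid.

- **(Q1)** $[\![E]\!]_M$ is finite, depends only on the $B(E)$-messages in $M$, and is empty if there are none.
- **(Q2)** The timestamp of a result is picked from the timestamps of the events that the formula combines and the bounds of their windows.

A query may return a tuple dated in the future, such as an expiry whose deadline has not yet passed. The next definition waits for that date. An *instance* is the key binding of a tuple.

**Definition 2.** $\mathrm{occ}_E(M,t)$ is the set of instances that, for some $u\in\{0,\dots,t\}$, have a tuple in $[\![E]\!]_{M_{\le u}}$ with timestamp at most $u$. We put $\mathrm{occ}_E(M)=\bigcup_t\mathrm{occ}_E(M,t)$.

Define the *offsets* of a formula by $D(m)=\{0\}$ for a schema $m$, $D(k)=\{k\}$ for an integer bound, $D(\infty)=\emptyset$, and $D(F+k)=\{d+k:d\in D(F)\}$. For any other formula, take the union over its constituents, including window bounds. Then $0\in D(E)$, and $|D(E)|$ is at most the length of $E$ with nested commitments written out. The sets $B(C)$, $S(C)$, and $D(C)$ are the unions over the three conditions of $C$.

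**Lemma 1.** If $i\in\mathrm{occ}_E(M,t)$, then $i\in\mathrm{occ}_E(M,u)$ for some $u\le t$ of the form $u=\sigma+d$. Here $d\in D(E)$, and $\sigma$ is $0$ or the stamp of a $B(E)$-message in $M_{\le u}$.

*Proof.* By (Q2) and induction on $E$, every finite timestamp in $[\![E]\!]_N$ equals $\sigma+d$, where $d\in D(E)$ and $\sigma$ is $0$ or the stamp of a $B(E)$-message in $N$.

Let $u$ be least with $i\in\mathrm{occ}_E(M,u)$. If $u$ is $0$ or the stamp of a $B(E)$-message, take $d=0$. Otherwise $[\![E]\!]_{M_{\le u}}=[\![E]\!]_{M_{\le u-1}}$ by (Q1). By minimality, the tuple witnessing $i$ has timestamp exactly $u$. Apply the first paragraph with $N=M_{\le u}$. ∎

### 4.3 Commitment Operationalization

Fix a commitment $C$. For a party $z$, let $\bar z$ be the other party. An *item* of a sender $s\in S(C)$ is either a *record*, which describes a stamped $B(C)$-message with sender $s$, or a *report*, which is a pair $(t,n)\in\mathbb N^2$.

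The *alignment protocol* of $C$ has the following schemas. For each party $z$ and each $s\in S(C)\setminus\{z\}$:

$$s\mapsto z:\ \mathit{post}_{sz}[\mathsf{out}\ \mathit{id}_{sz}\ \mathsf{key},\ \mathsf{out}\ \mathit{item}_{sz}]\tag{R1}$$

$$z\mapsto\bar z:\ \mathit{echo}_{sz}[\mathsf{in}\ \mathit{id}_{sz}\ \mathsf{key},\ \mathsf{in}\ \mathit{item}_{sz},\ \mathsf{out}\ \mathit{ack}_{sz}]\tag{R2}$$

For each party $z\in S(C)$:

$$z\mapsto\bar z:\ \mathit{echo}_{zz}[\mathsf{out}\ \mathit{id}_{zz}\ \mathsf{key},\ \mathsf{out}\ \mathit{item}_{zz}]\tag{R3}$$

For all distinct $s,s'\in S(C)$:

$$s\mapsto s':\ \mathit{alert}_{ss'}[\mathsf{out}\ \mathit{aid}_{ss'}\ \mathsf{key},\ \mathsf{out}\ \mathit{stamp}_{ss'}]\tag{R4}$$

All these parameters are private and fresh for $C$. A sender $s$ *issues* an item by sending it once for each party $z$, using R1 if $s\ne z$ and R3 if $s=z$.

**Definition 3.** For a finite set $\mathbb C$ of commitments over $P$, the protocol $P^{*}$ consists of $P$ and the alignment protocols of all $C\in\mathbb C$. Its public parameters are those of $P$.

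Each commitment contributes at most $|S(C)|^2+3|S(C)|$ schemas, so the synthesis takes polynomial time.

### 4.4 Semantics

**Definition 4.** For each commitment, a party $z$ has two stores of pairs (sender, item).

- $\mathrm{Own}(z)$ contains $(s,v)$ if $z$ has received $\mathit{post}_{sz}$ with item $v$, or if $s=z$ and $z$ has emitted $\mathit{echo}_{zz}$ with item $v$.
- $\mathrm{Conf}(z)$ contains $(s,v)$ if $z$ has received $\mathit{echo}_{s\bar z}$ with item $v$.

The *plain model* of $z$ for the commitment is the set of records in the two stores.

**Definition 5.** A store $X$ *certifies* $(M,t)$ for $E$ if $M=\bigcup_{s\in S(E)}M_s$, where for each $s$:

1. $M_s$ is a set of records that $X$ attributes to $s$, all stamped at most $t$;
2. $X$ attributes the report $(t,|M_s|)$ to $s$.

Let $I_E(X)$ be the union of $\mathrm{occ}_E(M,t)$ over all pairs that $X$ certifies for $E$. For a lifecycle event $E$, party $z$ *infers* $I_E(\mathrm{Own}(z))$ if it leads $E$, and $I_E(\mathrm{Conf}(z))$ if it follows $E$.

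BSPL neither forces an emission nor dictates the value of an `out` parameter. We name two kinds of good behavior. Alignment will require neither.

**Definition 6.** A sender $s$ is *truthful* if its R1 and R3 messages satisfy two conditions. Each record describes a message that $s$ has emitted, with its stamp. Each report $(t,n)$ is sent when the clock of $s$ exceeds $t$, and $n$ is the number of $B(C)$-messages that $s$ has stamped at most $t$.

A time $t\in\mathbb N$ is *due* at $s$ if $t=\sigma+d$, where $d\in D(C)$ and $\sigma$ is $0$, the stamp of a $B(C)$-message that $s$ has emitted, or a stamp received in an alert. Roles are *prompt* if they send the following added messages immediately, and no others.

1. On emitting a $B(C)$-message, a sender issues its record and alerts the other senders to its stamp.
2. Once $t$ is due and its clock exceeds $t$, a sender issues one truthful report for $t$.
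3. On receiving a post, a party echoes it.

Prompt senders are truthful.

## 5 Properties

We first show that the added messages do not interfere with the input protocol.

**Lemma 2.** Let $H$ be a viable history vector of $P^*$, and let $H|_P$ result from deleting its added messages. Then $H|_P$ is viable for $P$. A step on a base message is possible after $H$ if and only if it is possible after $H|_P$.

*Proof.* Whether a base message may be emitted depends only on observed bindings of its own parameters, and no added schema has any of these. Whether it may be received depends only on its emission. This proves the second claim. The first follows by induction on the steps of $H$. ∎

**Theorem 1.** $P^*$ is safe if and only if $P$ is safe, and live if and only if $P$ is live.

*Proof.* Each added parameter is `out` in exactly one schema, whose sender cannot bind it twice for one key binding. Its only other possible occurrence is as an `in` parameter of R2, which copies the value. So a safety violation involves only base messages. Completion also involves only base messages, since the added parameters are private. By Lemma 2, the two protocols have the same base histories and the same base continuations of them. ∎

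**Definition 7.** A history vector is *aligned* if, for every $C\in\mathbb C$ and every lifecycle event $E$ of $C$, each instance that the follower of $E$ infers is also inferred by its leader.

If each party instead infers by evaluating $[\![E]\!]$ on a local model, this is Definition 10 of King et al. We treat that reading first. The next theorem is the counterpart of their alignment theorem for sender stamps. It needs no timing assumption and no help from third parties, and it gives equality where alignment asks only for inclusion.

**Lemma 3.** In every viable history vector, $\mathrm{Conf}(\bar z)\subseteq\mathrm{Own}(z)$ for each commitment and each party $z$.

*Proof.* Let $(s,v)\in\mathrm{Conf}(\bar z)$. Then $z$ has emitted $\mathit{echo}_{sz}$ with item $v$. If $s=z$, we are done. Otherwise $\mathit{item}_{sz}$ is adorned `in`, so $z$ had already observed this binding. The parameter occurs only in $\mathit{post}_{sz}$ and $\mathit{echo}_{sz}$, and $z$'s first observation of the binding cannot be the emission of an echo. So $z$ received a post carrying $v$. ∎

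**Theorem 2.** Every viable history vector $H$ of $P^*$ has a viable extension in which, for every $C\in\mathbb C$, the two parties have the same plain model. The extension consists only of concurrent emissions of echoes, followed by receptions of echoes.

If the senders have been truthful, there is also an extension without new base messages in which this common model is the set of all stamped $B(C)$-messages emitted in $H$.

*Proof.* Let each party echo every post that it has received and not yet echoed. All these emissions are enabled in $H$. Then deliver all echoes in transit. No $\mathrm{Own}$ store changes, and by Lemma 3 we now have $\mathrm{Conf}(\bar z)=\mathrm{Own}(z)$ for both parties. Both plain models therefore consist of the records in $\mathrm{Own}(x)\cup\mathrm{Own}(y)$.

For the second claim, first let every sender issue all its records and deliver the resulting messages. ∎

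We now return to inference by Definition 5 and prove the main result.

**Theorem 3.** Let $P$ be any input protocol and $\mathbb C$ any finite set of commitments over it. Let $E$ be a lifecycle event of $C\in\mathbb C$.

**(a) Invariance.** Every viable history vector of $P^*$ is aligned. No extension of it withdraws an inference.

**(b) Soundness.** In a run where the senders in $S(E)$ are truthful, every inferred instance of $E$ belongs to $\mathrm{occ}_E(G)$.

**(c) Completeness.** In a fair run with prompt roles, both parties eventually infer every instance in $\mathrm{occ}_E(G)$. If delays are at most $\Delta$ and the clocks of $S(E)$ all exceed $t$ at real time $T$, then both parties infer all of $\mathrm{occ}_E(G,t)$ by $T+3\Delta$.

**(d) Quiescence.** In a run with prompt roles and $N$ messages of $B(C)$, at most $8(N+1)\,|S(C)|\,|D(C)|$ added messages are sent for $C$.

If prompt senders instead treat every time as due, (a)–(c) hold with $T+2\Delta$ in place of $T+3\Delta$. The roles need not know $\Delta$.

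*Proof.* (a) A pair certified by a store is certified by every larger store, whatever the items are. Hence $I_E$ is monotone. If $z$ leads $E$, Lemma 3 gives
$$I_E(\mathrm{Conf}(\bar z))\subseteq I_E(\mathrm{Own}(z)).$$
Stores only grow, so inferences persist.

(b) Suppose a party's store certifies $(M,t)$ for $E$, and let $s\in S(E)$. By Lemma 3, every item that the store attributes to $s$ was sent by $s$ through R1 or R3. Let $G_s$ be the set of $B(C)$-messages in $G_{\le t}$ with sender $s$. Truthful records give $M_s\subseteq G_s$. The report for $t$ was sent when the clock of $s$ exceeded $t$, so all of $G_s$ had already been emitted. Hence $|M_s|=|G_s|$, and so $M_s=G_s$. Thus $M$ and $G_{\le t}$ contain the same $B(E)$-messages, and (Q1) gives
$$\mathrm{occ}_E(M,t)=\mathrm{occ}_E(G,t).\tag{1}$$

(c) Let $i\in\mathrm{occ}_E(G,t)$, and take $u=\sigma+d\le t$ from Lemma 1. Every $B(C)$-message that a sender in $S(E)$ stamps at most $t$ is emitted by time $T$, along with its record and alerts. Unless $\sigma=0$, one of these messages has stamp $\sigma$. So by $T+\Delta$, the time $u$ is due at every $s\in S(E)$. The clock of $s$ already exceeds $u$, so $s$ issues its report for $u$ by $T+\Delta$.

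These reports and records are in both $\mathrm{Own}$ stores by $T+2\Delta$, and in both $\mathrm{Conf}$ stores by $T+3\Delta$. Each of the four stores then certifies a pair $(M,u)$, and (1) shows that both parties infer $i$.

If every time is due, the reports are issued by $T$, which saves one delay. Without a delay bound, the argument involves finitely many messages, and fairness delivers them all. A suitable $T$ exists because clocks are unbounded.

(d) There are $N$ records and at most $(N+1)|D(C)|$ reports per sender. Each item causes at most four messages. There are also $N(|S(C)|-1)$ alerts. The total is at most
$$N(|S(C)|+3)+4(N+1)|S(C)||D(C)|,$$
which is within the stated bound. ∎

We next show that other designs cannot lower these delays.

**Definition 8.** A *scheme* for $P$ and $\mathbb C$ gives each role a deterministic algorithm. From the role's observations and clock, the algorithm decides what extra messages to send, what data to attach to base messages, and what to infer. A role's inferences change only at its own steps, which may be internal. The scheme controls neither base emissions, nor delays, nor clocks. It is

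- *aligned* if Definition 7 holds after every step of every run;
- *sound* if, in every run, the inferred instances of each $E$ lie in $\mathrm{occ}_E(G)$;
- *complete on a run* if both parties infer each instance in each $\mathrm{occ}_E(G)$ from some time on;
- *quiescent* if it sends finitely many messages whenever $G$ is finite.

By Theorem 3, Fidelio with prompt roles is aligned, sound, quiescent, and complete on all fair runs.

**Theorem 4.** There are a protocol and a commitment for which the following holds. For every aligned and sound scheme and every $\Delta\ge1$, there is a run with perfect clocks and all delays equal to $\Delta$, and there are $t$ and $T$, such that:

- $\mathrm{occ}_{\mathit{violated}}(G,t)$ is nonempty and all clocks exceed $t$ at time $T$;
- the creditor infers no violation before $T+2\Delta-2$;
- if the scheme is quiescent, the creditor infers none before $T+3\Delta-2$.

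*Proof.* Take four roles $p,q,x,y$, the schemas

```
p -> q: start[out id key]
p -> x: a[in id key, out u]
q -> y: b[in id key, out v]
```

and the commitment $c(x,y,\mathit{start},a,b[,a+1])$. Every clock reads the integer part of real time. Delays equal $\Delta$ unless stated otherwise, and simultaneous events at a role are ordered by one fixed rule.

In run $\rho_0$, the only base message is *start*, sent at time $0$. Choose an integer $\theta>\Delta$. If the scheme is quiescent, choose $\theta$ later than every reception in $\rho_0$ and put $j=2$. Otherwise put $j=1$. Let $\theta'=\theta+j\Delta$ and $\theta''=\theta'+\Delta$.

Run $\rho_1$ is like $\rho_0$, except that $p$ emits $a$ at time $\theta$. A violation occurs at $t=\theta+1$, and all clocks exceed $t$ at $T=\theta+2$. We must show that $y$ does not infer the violation before $\theta''$.

In $\rho_1$, role $q$ sends nothing during $[\theta,\theta'-\Delta)$. For $j=1$ this interval is empty. For $j=2$, role $q$ cannot distinguish $\rho_1$ from $\rho_0$ before $\theta+\Delta$, and in $\rho_0$ it is silent from $\theta$ on.

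Suppose that $y$ infers the violation in $\rho_1$ at a time $\tau<\theta''$. Run $\rho_2$ is like $\rho_1$, except that messages that would reach $x$ during $[\theta',\theta'')$ are held until $\theta''$. Role $x$ behaves as in $\rho_1$ before $\theta'$, so every other role does so before $\theta''$. Hence $y$ infers the violation at $\tau$ in $\rho_2$. By alignment, so does $x$.

Run $\rho_3$ is like $\rho_2$, except that $q$ emits $b$ at time $\theta$, and nothing that $q$ sends from $\theta$ on is delivered before $\theta''$. In neither $\rho_2$ nor $\rho_3$ does a message sent by $q$ at or after $\theta$ arrive before $\theta'$. So all roles other than $q$ have the same histories in the two runs before $\theta'$. In both runs, $x$ receives nothing during $[\theta',\theta'')$. Therefore $x$ infers the violation at $\tau$ in $\rho_3$.

But in $\rho_3$ both $a$ and $b$ have stamp $\theta$, so no violation occurs. This contradicts soundness. ∎

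Finally, we ask when the second store can be avoided. In a *one-model scheme*, each party $z$ keeps one pair $(M_z,t_z)$ for all its commitments and infers $\mathrm{occ}_E(M_z,t_z)$. Here $M_z$ is a set of stamped base messages emitted so far and $t_z\in\mathbb N$. The pair starts as $(\emptyset,0)$ and may change arbitrarily, so inferences may be withdrawn. We disregard base messages that no commitment names.

**Definition 9.** The vertices of the graph $\Gamma(G,t)$ assign to each party $z$ a pair with $M_z\subseteq G_{\le t}$ and $t_z\le t$, such that the resulting inferences are aligned and lie in the sets $\mathrm{occ}_E(G,t)$. Two vertices are adjacent if they differ at one party. The *initial* vertex assigns $(\emptyset,0)$ to everyone. A vertex is *full* if, for each lifecycle event $E$, both parties infer all of $\mathrm{occ}_E(G,t)$.

For finite $G$, let $t^*$ be its largest stamp (or $0$ if it is empty) plus the largest offset in $\bigcup_C D(C)$. Call $G$ *traversable* if the initial vertex of $\Gamma(G,t^*)$ is connected to a full vertex.

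The database of Section 3.3 is not traversable.

**Theorem 5.**

(a) If an aligned and sound one-model scheme is complete on a run with finite database $G$, then $G$ is traversable.

(b) For every $P$ and $\mathbb C$, some aligned and sound one-model scheme is complete on every fair run whose database is finite and traversable.

(c) Given $\mathbb C$ and a finite $G$ that is a single enactment, with one key binding common to all schemas, deciding traversability is PSPACE-complete. It is hard even when all commitments are between the same two parties.

*Proof.* (a) By Lemma 1, $\mathrm{occ}_E(M,t)=\mathrm{occ}_E(M)$ for all $M\subseteq G$ and $t\ge t^*$. Replacing each $t_z$ by $\min(t_z,t^*)$ therefore changes no inference. Each step involves one role, so the run traces a walk in $\Gamma(G,t^*)$ from the initial vertex. There are finitely many instances to infer, so completeness makes the walk reach a full vertex.

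(b) Fix a role as coordinator. Senders follow rules 1 and 2 of Definition 6, using the unions of $B(C)$, $S(C)$, and $D(C)$ over $\mathbb C$, and address their items to the coordinator. As in Theorem 3(b), reports for $t$ from all senders, together with matching numbers of records, reveal $G_{\le t}$ and hence $\Gamma(G,t)$.

When the coordinator is idle and knows $G_{\le t}$ for some $t$ larger than any it has processed, it processes $t$. It looks for a path in $\Gamma(G,t)$ from the current assignment to a full vertex. If there is one, it follows the path edge by edge, instructing the affected party and awaiting an acknowledgment each time.

For $t\le t'$, the graph $\Gamma(G,t)$ is a subgraph of $\Gamma(G,t')$. So the current assignment is always a vertex connected to the initial one, and the scheme is aligned and sound. In a fair run with finite $G$, every walk ends, and the largest due time is $t^*$. That time is eventually processed, and none is processed after it. If $G$ is traversable, the final assignment is full.

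(c) With one key binding, each formula has at most one tuple, which can be computed recursively in polynomial space. So can the sets $\mathrm{occ}_E(M,t)$. Vertices have polynomial size, so guessing a path decides traversability in nondeterministic polynomial space, which equals PSPACE.

For hardness we use the following theorem of Gopalan et al. [2009]. Given a 3-CNF formula $\varphi$ and satisfying assignments $\alpha,\beta$, it is PSPACE-complete to decide whether $\alpha$ can be turned into $\beta$ by flipping one variable at a time while always satisfying $\varphi$. We may assume that $\alpha\ne\beta$ and that there are $n\ge2$ variables. View assignments as $n$-element subsets of the set $L$ of $2n$ literals.

*Flags.* Take one *flag* for each literal, and two level flags. Write $(A,k)$ for the set consisting of the literal flags in $A\subseteq L$ and the first $k$ level flags. Let $V$ consist of

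- $(\emptyset,0)$ and $(\alpha,0)$;
- $(\gamma,1)$ for every solution $\gamma$ of $\varphi$;
- $(\gamma\cup\gamma',1)$ for every two solutions that differ in one variable;
- $(\beta,2)$ and $(L,2)$.

Membership in $V$ is expressed by a Boolean formula $\psi$ of polynomial size. For the third kind of member, take a disjunction over the flipped variable, with two copies of $\varphi$ in each disjunct.

*Database.* Use a schema $w_f$ for each flag $f$, and two further schemas $g$ and $h$. Let $G$ contain every $w_f$ with stamp $1$, contain $g$ with stamp $3$, and contain no $h$.

*Commitments.* Put $f\wedge\psi$ in negation normal form. Translate a positive occurrence of a flag $e$ to $g\sqcap w_e[,2]$, a negative occurrence to $g\ominus w_e[,2]$, and $\wedge,\vee$ to $\sqcap,\sqcup$. Call the result $F_f$. For $M\subseteq G$, let $W(M)=\{e:w_e\in M\}$. Then $F_f$ occurs in $(M,t)$ exactly when $g\in M$, $t\ge3$, and $f\in W(M)\in V$.

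For each flag $f$, take a commitment with conditions $F_f$, $g[,4]$, and $h[,2]$. It is from $x$ to $y$ for a literal flag, and from $y$ to $x$ for a level flag. In every pair $(M,t)$, its creation, detachment, and violation coincide, and it is neither expired nor discharged.

Thus a party's inferences amount to a member of $V$, and every member is attainable. The whole of $G$ yields $(L,2)$, which contains every flag, so soundness excludes nothing. If $x$ holds $(A,k)$ and $y$ holds $(A',k')$, alignment says
$$A\supseteq A'\quad\text{and}\quad k\le k'.$$
Write this as $(A,k)\succeq(A',k')$.

*Connectivity.* We claim that $G$ is traversable if and only if $(\emptyset,0)$ and $(L,2)$ are connected in the comparability graph of $(V,\succeq)$. When one party moves, its old and new values are both comparable with the other party's value, which gives one direction. Conversely, if $v\succeq v'$, the pairs of values $(v',v')$, $(v,v')$, $(v,v)$ form an aligned path, which can be followed either way.

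It remains to list the comparable pairs of distinct members.

- $(\emptyset,0)$ is comparable only with $(\alpha,0)$, whose only other neighbor is $(\alpha,1)$.
- $(L,2)$ is comparable only with $(\beta,2)$, whose other neighbors are $(\beta,1)$ and the members $(\beta\cup\gamma,1)$.
- Within level $1$, the only comparabilities join $(\gamma\cup\gamma',1)$ to $(\gamma,1)$ and $(\gamma',1)$.

So level $1$ is the solution graph of $\varphi$ with each edge subdivided. The member $(\emptyset,0)$ is attached only to the component of $\alpha$, and $(L,2)$ only to that of $\beta$. Hence $G$ is traversable if and only if $\alpha$ and $\beta$ are connected. ∎

## 6 Conclusions

Fidelio makes alignment hold throughout an enactment, with no timing assumption, while preserving the safety and liveness of the input protocol. Both of its departures from Tosca's local models answer an impossibility. Stamping messages when they become known permits permanent misalignment. One model per party can make invariance incompatible with complete inference, and telling when is PSPACE-hard. Two stores always suffice.

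Chopra and Singh [2009] guarantee alignment when no messages are in transit, assuming FIFO delivery. Their later work [2015b] removes both restrictions and ensures progress toward alignment, for a language without deadlines. Tosca, the closest work, covers Cupid and supplies the architecture that we follow. Clouseau [Singh and Chopra, 2020] generates correct, safe, and live protocols from commitments, and Langshaw [Singh et al., 2024] compiles synchronous specifications into BSPL. Both generate the underlying interaction, whereas we take it as given. We know of no earlier method that keeps arbitrary Cupid commitments aligned in every state under unbounded delays.

Several ingredients come from distributed computing. Timestamps assigned by senders go back to Lamport [1978]. Reports are a form of null message [Chandy and Misra, 1979] or stream punctuation [Tucker et al., 2003]. Making a query monotone so that its answers are final is the idea behind the CALM results [Ameloot et al., 2013; Hellerstein, 2026]. Leading and following is an instance of ordered response [Ben-Zvi and Moses, 2014], and Theorem 4 is a message-chain argument in the manner of Chandy and Misra [1986]. Late evidence also features in recent work on obligations [He and Yu, 2026] and on reconciliation under declared lateness bounds [Sharma, 2026].

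Some limitations remain. Soundness depends on truthful items, which BSPL does not enforce. A silent agent cannot cause misalignment, but it can block inference. Alerts disclose stamps, though not message contents, to other senders. Future work should consider evidence that resists backdating, and the trade-off between disclosure and delay.

## References

[Ameloot et al., 2013] T. J. Ameloot, F. Neven, and J. Van den Bussche. Relational transducers for declarative networking. *Journal of the ACM*, 60(2), 2013.

[Ben-Zvi and Moses, 2014] I. Ben-Zvi and Y. Moses. Beyond Lamport's happened-before: On time bounds and the ordering of events in distributed systems. *Journal of the ACM*, 61(2), 2014.

[Chandy and Misra, 1979] K. M. Chandy and J. Misra. Distributed simulation: A case study in design and verification of distributed programs. *IEEE Transactions on Software Engineering*, 5(5), 1979.

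[Chandy and Misra, 1986] K. M. Chandy and J. Misra. How processes learn. *Distributed Computing*, 1(1), 1986.

[Chopra and Singh, 2009] A. K. Chopra and M. P. Singh. Multiagent commitment alignment. In *AAMAS*, pages 937–944, 2009.

[Chopra and Singh, 2015a] A. K. Chopra and M. P. Singh. Cupid: Commitments in relational algebra. In *AAAI*, pages 2052–2059, 2015.

[Chopra and Singh, 2015b] A. K. Chopra and M. P. Singh. Generalized commitment alignment. In *AAMAS*, pages 453–461, 2015.

[Gopalan et al., 2009] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 38(6), 2009.

[Halpern and Moses, 1990] J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM*, 37(3), 1990.

[He and Yu, 2026] J. He and D. Yu. Agent control as code: A declarative specification for cross-plane agent governance. arXiv:2612.03493, 2026.

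[Hellerstein, 2026] J. M. Hellerstein. Complete CALM: A unified criterion for coordination. arXiv:2602.09435, 2026.

[King et al., 2017] T. C. King, A. Günay, A. K. Chopra, and M. P. Singh. Tosca: Operationalizing commitments over information protocols. In *IJCAI*, 2017. arXiv:1708.03209.

[Lamport, 1978] L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM*, 21(7), 1978.

[Sharma, 2026] A. Sharma. When is a reconciliation break real? A temporal correctness contract for streaming financial reconciliation. arXiv:2610.14470, 2026.

[Singh, 1999] M. P. Singh. An ontology for commitments in multiagent systems. *Artificial Intelligence and Law*, 7:97–113, 1999.

[Singh, 2011] M. P. Singh. Information-driven interaction-oriented programming: BSPL, the blindingly simple protocol language. In *AAMAS*, pages 491–498, 2011.

[Singh, 2012] M. P. Singh. Semantics and verification of information-based protocols. In *AAMAS*, pages 1149–1156, 2012.

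[Singh and Chopra, 2020] M. P. Singh and A. K. Chopra. Clouseau: Generating communication protocols from commitments. In *AAAI*, 2020.

[Singh et al., 2024] M. P. Singh, S. H. Christie V, and A. K. Chopra. Langshaw: Declarative interaction protocols based on sayso and conflict. In *IJCAI*, 2024. arXiv:2606.29601.

[Tucker et al., 2003] P. A. Tucker, D. Maier, T. Sheard, and L. Fegaras. Exploiting punctuation semantics in continuous data streams. *IEEE Transactions on Knowledge and Data Engineering*, 15(3), 2003.
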